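# Learning a Triage Rule: Minimax Regret for Additive Counterfactual Utilities under Low Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A triage rule chooses among several decisions by weighing all of their potential outcomes. Under unconfoundedness and positivity, the best rule is identified whenever the counterfactual utility is additive. We determine how fast it can be learned. We assume that the decision model, the outcome model, and the utility gains are Hölder smooth with exponents $\alpha,\beta\in(0,1]$ and $\gamma\ge\beta$, and we take the worst case over a class of known covariate designs. For every nondegenerate additive utility, we prove a lower bound on regret and construct a rule that attains it up to logarithmic factors. The rate depends on the utility through one integer, which we call its order. Risk scores have order one, the triage utilities of Imai et al. (2026) have order at most two, and other additive utilities have order as large as the number of decisions. With $p$ covariates, a utility of order three or more is polynomially harder to learn than a binary treatment effect exactly when $(\beta-2\alpha)/\{\beta(\alpha+\beta)\}>2/p+1/\gamma$. In that region, the rate is no longer a function of the total smoothness $\alpha+\beta$.

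## 1 Introduction

Judges and physicians rarely face only two options. A judge may release an arrestee, set low or high bail, or order detention. Whether one of these choices is appropriate depends on what would have happened under the others. Imai et al. (2026) formalize this idea with triage scores, which replace the single potential outcome of a risk score by the full vector of potential outcomes. They identify expected utility under an additivity condition, estimate it under product-rate conditions on the decision and outcome models, and propose a policy learning method.

These results leave open how well the optimal rule can be learned. They also concern only part of the additive class, all of which is identified (Koch and Imai, 2025). Since identification extends to the larger class without further assumptions, one might expect learning to extend without further cost.

In this paper, we show that the cost can be polynomial, and we compute its exponent. We work in a smoothness model of the kind used for heterogeneous treatment effects, where the gains from switching decisions may be simpler than the outcome probabilities. The relevant feature of a utility is how many potential outcomes must be combined to form a smooth quantity. We call this number the order of the utility. Orders one and two give the familiar rates for regression and for conditional treatment effects. Higher orders give a new family of rates.

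Our lower bound holds for all positive exponents with $\gamma\ge\beta$, and the upper bound matches it up to logarithms when $\alpha,\beta\le1$. Both concern the worst case over known covariate designs. The hardest problems hide the utility gain at two spatial scales. The gain becomes visible only when several cases have almost identical covariates and one more case lies a little farther away.

Section 2 gives motivating examples, and Section 3 defines the order. Section 4 presents the bounds, and Section 5 concludes. All proofs are in the Appendix.

### Related Literature

The closest work concerns the difference between two regression functions. Gao and Han (2020) obtain its minimax rate, for smoothness at most one, without any smoothness of the propensity score. Kennedy et al. (2024) allow a smooth propensity score and obtain the exponent called $\rho_2$ below. That theory has been extended to level sets (Bonvini et al., 2023), global losses (Liu and Neykov, 2026), and rough covariate densities (Hou and Li, 2026). Hou and Li also use a two-scale construction, in their case for the rough design. We claim no novelty for $\rho_1$ or $\rho_2$. To our knowledge, the exponents $\rho_j$ for $j\ge3$ and their dependence on the utility are new. They arise even when the covariate distribution is known exactly.

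Our lower bound builds on the mixture arguments of Birgé and Massart (1995), Robins et al. (2009), and Kennedy et al. (2024). From the last paper we borrow the device of leaving gaps in the covariate support. Our estimator builds on the truncated higher-order U-statistics of Robins et al. (2017). Those authors also suggest heuristically that the usual rate for a mean response fails when a weighted covariate density is rough.

Finally, Ben-Michael et al. (2024) study policy learning with counterfactual utilities that are only partially identified. Here every policy comparison is point identified, so the obstacle is purely statistical.

## 2 Motivating Application

Let $\mathcal D=\{0,\dots,K_D-1\}$ be the set of decisions and $\mathcal Y$ a set of $K_Y$ outcomes. A counterfactual utility assigns the value $u(d,\mathbf y)$ to decision $d$ when the potential outcomes are $\mathbf y=(y_0,\dots,y_{K_D-1})$. In the pretrial setting of Imai et al. (2026), there are four decisions of increasing severity, and the outcome records rearrest.

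**Example 1 (Risk scores).** The utility $u(d,y_0)$ depends only on the outcome under release.

**Example 2 (Triage utilities).** Definition 2 of Imai et al. (2026) specifies
$$u(d,\mathbf y)=u^d_{y_d}+\sum_{d'\ne d}\tilde u^{d'}_{y_{d'}}=\big(u^d_{y_d}-\tilde u^d_{y_d}\big)+\sum_{d'}\tilde u^{d'}_{y_{d'}}.$$
The last sum does not depend on $d$. A comparison of two decisions therefore involves only their own two outcomes.

**Example 3 (Least restrictive condition).** Let $y_a=1$ denote rearrest and $y_a=0$ its absence, and set
$$u(d,\mathbf y)=-\Big(d-\sum_{a\in\mathcal D}y_a\Big)^2 .$$
If harsher decisions never cause rearrest and some decision prevents it, then $\sum_ay_a$ is the mildest effective decision. The utility penalizes departures from it. Apart from a term that does not depend on $d$, it is additive in the potential outcomes. Every comparison of two decisions involves all $K_D$ outcomes.

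## 3 The Order of a Counterfactual Utility

Following Koch and Imai (2025), a utility is *additive* if
$$u(d,\mathbf y)=\varpi(\mathbf y)+\sum_{a\in\mathcal D}\omega_a(d,y_a).$$
Write $\mu_a(y\mid x)=\Pr(Y(a)=y\mid X=x)$, and collect these probabilities in $\mu(x)\in\mathcal M:=\Delta(\mathcal Y)^{K_D}$. Define the linear functions
$$U_d(\mu)=\sum_{a,y}\omega_a(d,y)\mu_a(y).$$
The optimal triage rule maximizes $U_d(\mu(x))$ over $d$. It depends only on the *gains* $U_d-U_{d'}$.

Let $\mathcal T=\{v:\sum_yv_a(y)=0\text{ for all }a\}$ be the space of directions within $\mathcal M$. A direction has one block $v_a$ for each decision. Let $\mathcal V$ be the span of the gains, viewed as linear functionals on $\mathcal T$.

**Definition 1 (Order).** Let $\mathcal V_j$ be the span of the elements of $\mathcal V$ that depend on at most $j$ blocks. The *order* of $u$ is the smallest $k$ with $\mathcal V_k=\mathcal V$. The utility is *nondegenerate* if $\mathcal V\ne\{0\}$ and every decision is optimal at some interior point of $\mathcal M$.

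Nondegenerate utilities in Example 1 have order one, and those in Example 2 have order at most two. Example 3 is nondegenerate and has order $K_D$, because $\mathcal V$ is spanned by $\sum_av_a(1)$.

High order is not exceptional. Take $K_D=4$ and $K_Y=3$, which separates violent from nonviolent rearrest. For almost all weights $\omega$, $\mathcal V$ is a generic three-dimensional subspace of an eight-dimensional space. It then contains no nonzero functional of only two blocks, so the order is at least three.

## 4 Statistical Learning

### 4.1 Assumptions

We observe $n$ independent copies of $(X,Z,D,Y)$ with $X\in[0,1]^p$. Here $Z$ indicates whether the decision maker saw a recommendation, which is a known function of $X$.

**Assumption 1 (Randomized provision and unconfoundedness).** $Z$ is a fair coin independent of the covariates and potential outcomes, $Y=Y(D)$, and $\{Y(d)\}_d\perp\!\!\!\perp D\mid X,Z$.

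This is the experimental setting of Imai et al. (2026). It implies $\Pr(Y=y\mid D=d,X=x)=\mu_d(y\mid x)$.

A *design* is a probability measure $\nu$ on $[0,1]^p$ with Lebesgue density at most $8^p$, together with nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of a set of full measure. Each cell of $\mathcal Q_\ell$ has mass $2^{-\ell}$, has sup-norm diameter at most $2^{1-\ell/p}$, and splits into two cells of $\mathcal Q_{\ell+1}$. The uniform distribution with dyadic boxes is one example.

**Assumption 2 (Positivity and smoothness).** Let $g_d$ be the density of $\Pr(X\in\cdot\,,D=d)$ with respect to $\nu$. On $[0,1]^p$:

(a) each $g_d$ is at least $\lambda$ and has $\alpha$-Hölder norm at most $B$;

(b) each $\mu_d(y\mid\cdot)$ has $\beta$-Hölder norm at most $B$;

(c) each gain $U_d(\mu(\cdot))-U_{d'}(\mu(\cdot))$ has $\gamma$-Hölder norm at most $B$.

We fix $\alpha>0$, $\gamma\ge\beta>0$, $0<\lambda<1/K_D$, and $B>1+2\max_{d,\mu\in\mathcal M}|U_d(\mu)|$. When $X\sim\nu$, the function $g_d$ is simply the decision model $\Pr(D=d\mid X)$.

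Let $\mathcal P(\nu)$ be the set of distributions satisfying both assumptions. The minimax regret is
$$\mathcal R_n(u)=\sup_\nu\ \inf_{\hat\pi}\ \sup_{P\in\mathcal P(\nu)}\mathbb E\Big[\max_dU_d(\mu(X))-U_{\hat\pi(X)}(\mu(X))\Big],$$
where $X$ is a new case and the learned rule $\hat\pi$ may depend on $\nu$.

### 4.2 A Lower Bound

Define
$$c_1=0,\qquad c_2=\frac1{\alpha+\beta},\qquad c_j=\frac{j-1-\alpha/\beta}{(j-2)\alpha+\beta}\quad(j\ge3).$$
For a utility of order $k$, let $\bar k=k$ if $\alpha<\beta/2$, and $\bar k=\min(k,2)$ otherwise. Set
$$\rho=\min_{1\le j\le\bar k}\rho_j,\qquad\text{where}\quad\rho_j=\frac{j}{2+p/\gamma+p\,c_j}.$$

**Theorem 1 (Lower bound).** *Let $u$ be a nondegenerate additive utility of order $k$. Under Assumptions 1 and 2, there is a $c>0$ such that $\mathcal R_n(u)\ge c\,n^{-\rho}$ for all large $n$. The bound holds even if $X$ is known to have distribution $\nu$.*

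The proof is in Appendix B. The idea is that a cluster of fewer than $k$ cases displays fewer than $k$ decisions. A change in the gains can then be assigned to potential outcomes that the cluster does not reveal. We imitate this assignment by correlating small fluctuations in the decision and outcome models. The resulting change is invisible unless $j-1$ cases share a very small cell and a $j$th case shares a cell that contains it. Counting these configurations gives $\rho_j$.

### 4.3 Attaining the Bound

**Theorem 2 (Upper bound).** *Let $u$ be an additive utility of order $k\ge1$, and let $\alpha,\beta\le1$. Under Assumptions 1 and 2, there is a $C$ such that $\mathcal R_n(u)\le n^{-\rho}(\log n)^C$ for all large $n$.*

The proof is in Appendix C. The gains are combinations of smooth functions $\tau=\sum_{i=1}^k\mu_i$, where each $\mu_i$ is a regression under one decision. With $q_i=g_i\mu_i$, clearing denominators gives
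$$\tau\prod_{i=1}^kg_i=\sum_{i=1}^kq_i\prod_{i'\ne i}g_{i'}.\tag{1}$$
Both the weight on the left and the right-hand side have degree $k$ in observable densities. This is why clusters larger than $k$ never determine the rate. Our estimator uses a truncated form of (1) down to an intermediate scale, and then corrects each regression separately at finer scales.

### 4.4 Comparison with the Binary Case

**Corollary 1.** *Let $u$ be nondegenerate and additive of order $k$, and let $\alpha,\beta\le1$. Under Assumptions 1 and 2, $\mathcal R_n(u)=n^{-\rho+o(1)}$, and the following hold.*

*(a) If $k\ge3$, then $\rho$ is smaller than the binary-treatment exponent $\min(\rho_1,\rho_2)$ if and only if*
$$\frac{\beta-2\alpha}{\beta(\alpha+\beta)}>\frac2p+\frac1\gamma .\tag{2}$$

*(b) If $1/\beta>2/p+1/\gamma$ and $\alpha$ is small enough, then $\rho_1>\rho_2>\dots>\rho_{K_D}$. Every order then has its own rate.*

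For illustration, take $p=20$, $\alpha=0.05$, $\beta=1$, and $\gamma=20$. Up to logarithms, the sample size needed for regret $\epsilon$ is $\epsilon^{-1/\rho}$.

| Order | Example with four decisions | $1/\rho$ |
|---|---|---|
| 1 | Risk score | 3.0 |
| 2 | Generic utility in Example 2 | 11.0 |
| 3 | $-\{d-(y_0+y_1+y_2)\}^2$ | 13.4 |
| 4 | Example 3 | 14.2 |

For orders one and two, $\alpha$ and $\beta$ matter only through their sum. A smoother outcome model can thus fully compensate for a rougher decision model, in the spirit of a product-rate condition. For higher orders, this compensation fails in region (2).

## 5 Concluding Remarks

Additivity settles which counterfactual utilities are identified, but identified utilities are not equally easy to learn. In our model, with $\alpha,\beta\le1$, the triage utilities of Imai et al. (2026) can be learned at the binary-treatment rate for any fixed number of decisions. That guarantee extends to utilities of order three or more exactly when (2) fails.

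Several questions remain. We have not matched the lower bound when $\alpha$ or $\beta$ exceeds one, or removed the logarithms. Our estimator uses the smoothness exponents. As in Kennedy et al. (2024), the least favorable design depends on $n$ and has gaps, so we do not claim the lower bound for the uniform design. Finally, the recommendation has no effect on decisions in our hard instances. Whether a recommendation known to be influential improves the rate is a separate problem.

## Appendix A: Properties of the Exponents

Throughout, $n$ is large, and constants do not depend on $n$, $\nu$, or $P$. Put
$$t=\alpha/\beta,\quad\epsilon=n^{-\rho},\quad N=\log_2n,\quad M=p\rho N,\quad\Gamma=N-2\rho N-M/\gamma .$$
Then $\epsilon=2^{-M/p}$. The inequality $\rho\le\rho_j$ is equivalent to
$$c_jM-(j-1)N\le\Gamma\qquad(1\le j\le\bar k),\tag{A.1}$$
with equality when $\rho_j=\rho$. In particular, $0\le\Gamma<N$.

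**Lemma A.1.** *Let $t<1/2$. Then (i) the increments $c_j-c_{j-1}$ are positive and decreasing, and (ii) $i/(i\alpha+\beta)\le c_{i+1}$ for all $i\ge1$.*

*Proof.* For $j=2$, $j=3$, and $j\ge4$, the quantity $\beta(c_j-c_{j-1})$ equals, respectively,
$$\frac1{1+t},\qquad\frac{1-t}{1+t},\qquad\frac{1-t+t^2}{\{1+(j-3)t\}\{1+(j-2)t\}} .$$
Since $(1-t)(1+2t)>1-t+t^2$, part (i) follows. Part (ii) is an equality for $i=1$. For $i\ge2$, cross-multiplication reduces it to $t\le(i-1)/i$. ∎

*Proof of Corollary 1.* The rate follows from Theorems 1 and 2. If $t\ge1/2$, both conditions in (a) fail. Otherwise, $1/\rho_j$ is the average of the $j$ numbers
$$2+p/\gamma,\quad p(c_2-c_1),\quad\dots,\quad p(c_j-c_{j-1}).$$
Condition (2) says that $p(c_3-c_2)>1/\rho_2$. If it holds, Lemma A.1(i) gives $\rho_3<\rho_2<\rho_1$. If it fails, the same lemma gives $\rho_j\ge\rho_2$ for all $j\ge3$. Part (b) follows because every increment tends to $1/\beta$ as $\alpha\to0$. ∎

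## Appendix B: Proof of Theorem 1

Fix $j\le\bar k$ with $\rho_j=\rho$. We assume $j\ge2$ and treat $j=1$ at the end.

### B.1 A Hidden Direction

Let $\mathcal N\subset\mathcal T$ be the annihilator of $\mathcal V$. Directions in $\mathcal N$ leave all gains unchanged. Since $\mathcal V_{k-1}\ne\mathcal V$, some $v\in\mathcal T\setminus\mathcal N$ is annihilated by $\mathcal V_{k-1}$.

For every $S\subset\mathcal D$ with $|S|<k$, there is a $v_S\in\mathcal N$ that agrees with $v$ on the blocks in $S$. Indeed, a functional of those blocks that vanishes on $\mathcal N$ belongs to $\mathcal V$. It therefore belongs to $\mathcal V_{k-1}$ and vanishes on $v$. So the projection of $v$ onto those blocks lies in the projection of $\mathcal N$.

Next, group the decisions by the value of $U_d(v)$. There are at least two groups because $v\notin\mathcal N$. For each group, consider the interior points of $\mathcal M$ at which one of its members is optimal. These finitely many sets are nonempty, relatively closed, and cover a connected set, so two of them meet. We obtain an interior point $\mu^0$ with two optimal decisions $d_\pm$ such that
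$$\Delta:=U_{d_+}(v)-U_{d_-}(v)>0.$$
Compare any decision with $d_+$ at $\mu^0+\eta v$ and with $d_-$ at $\mu^0-\eta v$. Adding the two comparisons shows that
$$\text{the regrets of any decision at }\mu^0+\eta v\text{ and }\mu^0-\eta v\text{ sum to at least }\eta\Delta.\tag{B.1}$$

### B.2 Scales and Design

Let $h=\epsilon^{1/\gamma}$. If $j=2$, let $\delta_1=\delta_2=\epsilon^{1/(\alpha+\beta)}$. If $j\ge3$, let
$$\delta_1=\epsilon^{1/\{(j-2)\alpha+\beta\}},\qquad\delta_2=\delta_1^{1-t}.$$
Round all three down to powers of two. Then
$$\delta_1^{(j-2)\alpha+\beta}\gtrsim\epsilon,\qquad\delta_1^{(j-1)\alpha}\delta_2^\beta\gtrsim\epsilon,\qquad\epsilon^2n^jh^p\delta_1^{p(j-2)}\delta_2^p\le1.\tag{B.2}$$

We also have $n\delta_2^p\le1$. To see this, subtract (A.1) at $j-1$ from the equality at $j$, which gives $(c_j-c_{j-1})M\ge N$. Then use Lemma A.1(ii) when $j\ge3$:
$$\log_2\delta_2^{-p}\ge c_jM-\frac{(j-2)M}{(j-2)\alpha+\beta}\ge(c_j-c_{j-1})M\ge N.$$
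Since $\Gamma\ge0$ gives $nh^p\gtrsim\epsilon^{-2}$, it follows that $\delta_1\le\delta_2<h$.

Construct $\nu$ by repeatedly dividing cubes into $2^p$ equal subcubes, one coordinate at a time. At the generations containing $h^{-p}$, $\delta_2^{-p}$, and $\delta_1^{-p}$ cubes, replace each cube by the concentric cube of half its side before continuing. Denote the resulting cubes by $H$, $J$, and $I$, respectively, with $I=J$ if $\delta_1=\delta_2$.

Let $\nu$ be uniform on the union of the cubes $I$. This is a design, and the three kinds of cubes have masses $h^p$, $\delta_2^p$, and $\delta_1^p$. The doubles of cubes of the same kind have disjoint interiors. Using smooth bumps, constants bounded by $b$ on the cubes of mass $\delta^p$ therefore extend to a function with $s$-Hölder norm $O(b\delta^{-s})$.

Let $X\sim\nu$. For $x\in I\subset J\subset H$, set
$$g(x)=K_D^{-1}\mathbf 1+\kappa\theta_I,\qquad\mu(x)=\mu^0+\sigma_H\eta v+r_2\zeta_J+r_1\xi_I .$$
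Here $\sigma_H=\pm1$, the vectors $\xi_I,\zeta_J$ lie in the unit ball of $\mathcal N$, and $\theta_I$ lies in the unit ball of $\{\theta\in\mathbb R^{K_D}:\sum_d\theta_d=0\}$. The amplitudes are
$$\kappa=\delta_1^\alpha/C_0,\qquad r_i=\delta_i^\beta/C_0,\qquad\eta=\epsilon/C_1 .$$
We choose $C_0$ large and then $C_1$ large. Constants below do not depend on $C_1$.

Given $X$, generate $D$, $Z$, and the potential outcomes independently. Assumption 1 holds, and $Z$ carries no information. Assumption 2 holds by the extension property, because $\gamma\ge\beta$ and only the term $\sigma_H\eta v$ changes the gains.

### B.3 The Prior

Let $\mathbb E_0$ denote expectation when $\theta,\xi,\zeta$ are independent and uniform on their balls. We need two families of polynomials.

First, write $g=K_D^{-1}\mathbf 1+\kappa\theta$. Because $\sum_dg_d=1$, a polynomial $P(\theta)$ of degree at most $j-1$ has a unique expression as a homogeneous polynomial of degree $j-1$ in $g$. For $1\le|S|\le j-1$, let $\Lambda_S(P)$ be the $\mathbb E_0$-mean of the terms whose variables are exactly $\{g_d:d\in S\}$. Then $\sum_S\Lambda_S(P)=\mathbb E_0P$.

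Let $\{P_i\}$ be an orthonormal basis of these polynomials, obtained by Gram–Schmidt in order of degree. Substituting $\theta=(g-K_D^{-1}\mathbf 1)/\kappa$ shows that $|\Lambda_S(P_i)|\lesssim\kappa^{-\deg P_i}$. Define
$$a_S=\sum_{\deg P_i\le j-2}\Lambda_S(P_i)P_i,\qquad b_S=\sum_{\deg P_i=j-1}\Lambda_S(P_i)P_i .$$
Then $\Lambda_S(P)=\mathbb E_0[(a_S+b_S)P]$, with $|a_S|\lesssim\kappa^{-(j-2)}$ and $|b_S|\lesssim\kappa^{-(j-1)}$. Moreover, $b_S$ is orthogonal to all polynomials of degree at most $j-2$.

Second, for $w\in\mathcal N$ with $|w|\le1$, let $\psi_w$ be the polynomial of degree at most $j-1$ such that
$$\mathbb E_0[\psi_w(\xi)G(\xi)]=\mathbb E_0[G(\xi-w)-G(\xi)]$$
for all polynomials $G$ of degree at most $j-1$. It satisfies $\mathbb E_0\psi_w=0$ and $|\psi_w|\lesssim|w|$. By uniqueness and the symmetry of the ball, $\psi_{-w}(\xi)=\psi_w(-\xi)$.

Draw all $\sigma_H$ and $\zeta_J$ independently and uniformly. Given them, draw the pairs $(\theta_I,\xi_I)$ independently, with the following density relative to the uniform law:
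$$f=1+\sum_Sa_S(\theta)\,\psi_{\sigma\eta v_S/r_1}(\xi)+\sum_Sb_S(\theta)\,\psi_{\sigma\eta v_S/r_2}(\zeta).\tag{B.3}$$
Here $\sigma$ and $\zeta$ belong to the cubes containing $I$. The integral of $f$ over $(\theta,\xi)$ is one, because $\psi_w$ and $b_S$ have mean zero. By (B.2), both sums are $O(1/C_1)$, so $f$ is positive.

### B.4 The Likelihood

Condition on the covariates and the signs. Different cubes $J$ are then independent. Let $n_I$ and $n_J$ count the cases in each cube. Put
$$F_I(\theta,\mu)=\prod_{i:X_i\in I}g_{D_i}\,\mu_{D_i}(Y_i),\qquad\bar\mu=\mu^0+r_2\zeta+r_1\xi .$$
The likelihood of the decisions and outcomes in $J$ is
$$\mathcal L_J(\sigma)=\mathbb E_\zeta\prod_{I\subset J}\mathcal L_I,\qquad\mathcal L_I=\mathbb E_{\theta,\xi}\big[f\,F_I(\theta,\bar\mu+\sigma\eta v)\big],$$
where these expectations are under the uniform laws. Call $J$ *crowded* if $n_J\ge j$ and $n_I\ge j-1$ for some $I\subset J$.

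**Lemma B.1.** *If $J$ is not crowded, then $\mathcal L_J(1)=\mathcal L_J(-1)$. In all cases, $|\mathcal L_J(1)-\mathcal L_J(-1)|\le C^{n_J}\eta$.*

*Proof.* Suppose $n_I\le j-1$. The homogeneous form of $\prod_ig_{D_i}$ is $(\sum_dg_d)^{j-1-n_I}\prod_ig_{D_i}$. So $\Lambda_S(F_I)=0$ unless $S$ contains every decision observed in $I$. In that case, $v-v_S$ vanishes on all observed blocks. Hence
$$\mathbb E_\theta F_I(\theta,\bar\mu+\sigma\eta v)+\sum_S\Lambda_S\big[F_I(\cdot,\bar\mu+\sigma\eta(v-v_S))-F_I(\cdot,\bar\mu+\sigma\eta v)\big]=\mathbb E_\theta F_I(\theta,\bar\mu).\tag{B.4}$$
The right side does not depend on $\sigma$. A cube $J$ that is not crowded falls into one of two cases.

- *Every $n_I\le j-2$.* The terms with $b_S$ vanish, and $a_S$ acts as $\Lambda_S$. For each fixed $\zeta$, $\mathcal L_I$ is the $\xi$-average of (B.4).
- *$J$ contains exactly $j-1$ cases, all in one $I$.* Empty cubes contribute a factor of one. After averaging over both $\xi$ and $\zeta$, the two $\psi$ factors in (B.3) produce the same shift $-\sigma\eta v_S$. Their coefficients add to $a_S+b_S$, so $\mathcal L_J$ is the $(\xi,\zeta)$-average of (B.4).

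This proves the first claim.

For the second, expand $\prod_ig_{D_i}$ in powers of $\kappa\theta$. By orthogonality, its inner product with a basis polynomial of degree $r$ is at most $C^{n_I}\kappa^r$ in absolute value. Its inner products with $a_S$ and $b_S$ are therefore bounded by $C^{n_I}$. The outcome factor of $F_I$ is bounded by one and has Lipschitz constant $O(n_I)$.

Writing $z=\sigma\eta v+r_2\zeta$, the three terms of (B.3) thus give, for an occupied cube,
$$\mathcal L_I=A_I(z)+E_I+\sum_S\psi_{\sigma\eta v_S/r_2}(\zeta)\,T_{I,S}(z).$$
The functions $A_I$ and $T_{I,S}$ do not otherwise depend on $\sigma$, and their sizes and Lipschitz constants are at most $C^{n_I}$. Since $\psi_w$ has mean zero, $|E_I|\le C^{n_I}(\eta/r_1)r_1=C^{n_I}\eta$.

Expand the product over occupied cubes into at most $C^{n_J}$ terms. We bound each term up to factors of $C^{n_J}$.

- A term containing some $E_I$ is $O(\eta)$.
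- The term $\prod_IA_I(z)$ changes by $O(\eta)$ when $\sigma$ changes.
- Every other term contains a $\psi$ factor of size $O(\eta/r_2)$. Since $|z|\lesssim r_2$, replacing $z$ by zero costs $O(\eta)$. What remains is a constant times $\mathbb E_\zeta\prod_l\psi_{\sigma w_l}(\zeta)$ for some vectors $w_l$. The substitution $\zeta\mapsto-\zeta$ shows that this does not depend on $\sigma$. ∎

### B.5 Completing the Proof

Each likelihood $\mathcal L_J$ is at least $C^{-n_J}$, and there are $(K_DK_Y)^{n_J}$ possible records in $J$. By Lemma B.1, changing one sign $\sigma_H$ changes the law of the sample by a squared Hellinger distance of at most
$$\eta^2\sum_{J\subset H}\mathbb E\big[C^{n_J}\mathbf 1\{J\text{ is crowded}\}\big].$$
Apply a union bound over the $j$ cases that make $J$ crowded. The display is then at most
$$\eta^2\Big(\frac h{\delta_2}\Big)^p\,n^j\,\delta_2^{2p}\,\delta_1^{p(j-2)}\,C^j(1+C\delta_2^p)^n\lesssim C_1^{-2},$$
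by (B.2) and $n\delta_2^p\le1$. For large $C_1$, the total variation distance is at most $1/2$.

The regret of a decision at $x\in H$ depends only on $\sigma_H$. By (B.1), every rule has prior expected regret at least $\eta\Delta/4$ at each such $x$. Integrating over $x$ proves the theorem for $j\ge2$.

If $j=1$, use only the cubes $H$ and set $\theta=\xi=\zeta=0$. The squared Hellinger distance is $O(nh^p\eta^2)=O(C_1^{-2})$, and the same conclusion follows. ∎

## Appendix C: Proof of Theorem 2

We write $\tilde O$ for bounds that omit powers of $\log n$.

Choose a basis of $\mathcal V$ whose elements depend on at most $k$ blocks. After relabeling decisions and adding zero terms, each element corresponds to a function
$$\tau(x)=\sum_{i=1}^k\mu_i(x),\qquad\mu_i(x)=\mathbb E[\phi_i(Y)\mid D=i,X=x],$$
with known $\phi_i$. Up to known constants, these functions and the gains are linear combinations of one another. Thus $\tau$ is $\gamma$-Hölder. The regret of a plug-in rule is bounded by a constant times the $L_1(\nu)$ errors of the gains. It therefore suffices to estimate each $\tau$ with expected $L_1(\nu)$ error $\tilde O(\epsilon)$.

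Let $\ell_0=\lceil M/\gamma\rceil+\ell_*$, where the constant $\ell_*$ is chosen in Section C.4. Then $2^{\ell_0-N+\Gamma}\asymp\epsilon^2$ and $\ell_0<N$. Fix $Q\in\mathcal Q_{\ell_0}$, and let $\langle\cdot\rangle$ denote the $\nu$-average over $Q$. We first establish the following.

**Claim.** *There is a function $W$ on $Q$, bounded above and below by positive constants, such that $\langle W\tau\rangle$ and $\langle Ww\rangle$, for any known bounded $w$, can be estimated with mean absolute error $\tilde O(\epsilon)$ outside an event of probability $O(1/n)$.*

For $k=1$, take $W=g_1$ and use sample means, whose variance is $O(2^{\ell_0-N})=O(\epsilon^2)$. From now on, let $k\ge2$.

### C.1 Estimating Products

Put $q_i=g_i\mu_i$. Suppressing $i$, let $g_\ell$ and $q_\ell$ be the $\nu$-averages over cells of level $\ell$, and let $\mu_\ell=q_\ell/g_\ell$. Write $\Delta_\ell g=g_\ell-g_{\ell-1}$ for $\ell>\ell_0$ and $\Delta_{\ell_0}g=g_{\ell_0}$, and likewise for $q$.

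Since $\mu_\ell$ is a weighted cell average of $\mu$, we have $|\mu_\ell-\mu|\lesssim2^{-\beta\ell/p}$. For $\ell>\ell_0$ and $m\ge\ell-1$,
$$|\Delta_\ell g|\lesssim2^{-\alpha\ell/p},\qquad|\Delta_\ell q-\mu_m\Delta_\ell g|=|g_\ell(\mu_\ell-\mu_m)-g_{\ell-1}(\mu_{\ell-1}-\mu_m)|\lesssim2^{-\beta\ell/p}.\tag{C.1}$$

Consider a product $F$ of a bounded number $r$ of factors $g_\ell$, $q_\ell$, $\Delta_\ell g$, or $\Delta_\ell q$, possibly for different decisions. If its levels are $\ell_1\ge\dots\ge\ell_r$, define its *cost* as $\sum_{i\ge2}(\ell_i-N)_+$.

**Lemma C.1.** *For known bounded $w$, the average $\langle wF\rangle$ has an unbiased estimator with variance $O(2^{\ell_0-N+\mathrm{cost}})$.*

*Proof.* Expanding differences does not increase the cost, so assume there are none. Estimate each factor by a histogram from its own part of the sample, multiply, and integrate against $w$. The result is an unbiased $r$-sample U-statistic.

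Let $Q_\ell(x)$ be the level-$\ell$ cell containing $x$. Given the observations indexed by a nonempty set $S$, the conditional mean of the kernel is bounded in absolute value by a constant times
$$K_S=\Big\langle\prod_{i\in S}2^{\ell_i}\mathbf 1\{X_i\in Q_{\ell_i}(\cdot)\}\Big\rangle .$$
We have $\mathbb EK_S\lesssim1$ and $K_S\le2^{\ell_0+\sum_S\ell_i-\max_S\ell_i}$. Hoeffding's decomposition bounds the variance by
$$C\sum_{S\ne\emptyset}n^{-|S|}\mathbb EK_S^2\lesssim2^{\ell_0-N+\mathrm{cost}}.\qquad∎$$

Call a product *admissible* if its cost is at most $\Gamma+O(1)$. Its average can then be estimated with error $O(\epsilon)$.

### C.2 The Coarse Scales

If $t\ge1/2$, set $L=\ell_0$. If $t<1/2$, set $L=\max(\ell_0,\lceil L^*\rceil)$, where
$$L^*=\frac M{\alpha+\beta}\quad(k=2),\qquad L^*=\frac M{(k-2)\alpha+\beta}\quad(k\ge3).$$
Let $\mathcal I$ consist of the tuples in $\{\ell_0,\dots,L\}^k$ for which some $i$ satisfies
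$$\ell_i=\ell_0\qquad\text{or}\qquad\beta\ell_i+\alpha\sum_{i'\ne i}\ell_{i'}\le M.$$
Truncate the two products in (1) to
$$W=\sum_{\mathcal I}\prod_i\Delta_{\ell_i}g_i,\qquad W'=\sum_{\mathcal I}\sum_i\Delta_{\ell_i}q_i\prod_{i'\ne i}\Delta_{\ell_{i'}}g_{i'} .$$
An omitted tuple has all levels above $\ell_0$. By (C.1), $W=\prod_ig_{i,L}+o(1)$, so $W$ is bounded above and below.

Without truncation, $W'$ would equal $W\sum_i\mu_{i,L}$ exactly. Therefore, by (C.1) and the definition of $\mathcal I$,
$$W'-W\sum_i\mu_{i,L}=-\sum_{\text{omitted}}\sum_i(\Delta_{\ell_i}q_i-\mu_{i,L}\Delta_{\ell_i}g_i)\prod_{i'\ne i}\Delta_{\ell_{i'}}g_{i'}=\tilde O(\epsilon).\tag{C.2}$$

Every product in $W$ and $W'$ is admissible. If $L=\ell_0$, the cost is zero. If $k=2$, it is at most $(L-N)_+\le\Gamma+1$. In the remaining case, $t<1/2$, $k\ge3$, and $L=\lceil L^*\rceil$. Sort the levels in decreasing order.

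- If $\ell_k\le N$, the cost is at most $(k-2)(L-N)_+$. This is at most $\Gamma+O(1)$, by Lemma A.1(ii) and (A.1) at $k-1$.
- If $\ell_k>N$, then all levels exceed $\ell_0$. Since $\alpha<\beta$, the inequality defining $\mathcal I$ holds for $i=k$. Using $\ell_1\ge\ell_2$ and $\ell_i\le L$,
$$\sum_{i\ge2}\ell_i\le\frac M\beta+(1-2t)\ell_2+(1-t)\sum_{i=3}^{k-1}\ell_i\le c_kM+O(1).$$
Now apply (A.1) at $k$.

Thus $\langle W'\rangle$ and $\langle Ww\rangle$ can be estimated with error $\tilde O(\epsilon)$. By (C.2), it remains to estimate $\langle W(\mu_i-\mu_{i,L})\rangle$ for each $i$.

### C.3 The Fine Scales

Suppress $i$, and put $\Phi_\ell=(\Delta_\ell q-\mu_{\ell-1}\Delta_\ell g)\Delta_\ell g$. We have
$$\mu_\ell-\mu_{\ell-1}=\frac{\Delta_\ell q-\mu_{\ell-1}\Delta_\ell g}{g_{\ell-1}+\Delta_\ell g}.$$
The numerator and $\Delta_\ell g$ both change sign between the two halves of a level-$(\ell-1)$ cell. For $\ell>L$, the function $W$ is constant on that cell. Averaging over the halves and summing gives
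$$\langle W(\mu-\mu_L)\rangle=-\sum_{\ell>L}\Big\langle\frac{W}{g_{\ell-1}^2-(\Delta_\ell g)^2}\,\Phi_\ell\Big\rangle.\tag{C.3}$$
By (C.1), $|\Phi_\ell|\lesssim2^{-(\alpha+\beta)\ell/p}$. The terms with $(\alpha+\beta)\ell>M$ therefore sum to $O(\epsilon)$. If $k=2$ and $t<1/2$, no other terms remain. Otherwise, fix one of the $O(\log n)$ remaining levels $\ell$.

**Expanding the ratio.** Use a separate half of the sample to estimate each constant $g_{i,\ell_0}$ by a histogram value $\hat g_i$, truncated to $[\lambda,B]$. Since $n2^{-\ell_0}\gtrsim n^{2\rho}$, Bernstein's inequality gives $|\hat g_i-g_{i,\ell_0}|\le n^{-\rho/2}$ outside an event of probability $O(1/n)$. Condition on values satisfying this bound.

Define the increments $e_{i,\ell_0}=g_{i,\ell_0}-\hat g_i$ and $e_{i,z}=\Delta_zg_i$ for $z>\ell_0$. Because $\alpha>0$, we have $\sum_z|e_{i,z}|\lesssim n^{-\varsigma}$ for some $\varsigma>0$. Let $s_0=\lceil1/\varsigma\rceil$.

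Expand the ratio in (C.3) as a geometric series around $\hat g^2$, keeping $s_0$ terms. Up to $O(1/n)$, it becomes a linear combination of monomials $T$ in increments of levels at most $\ell$. The coefficients are known, and their absolute values sum to $\tilde O(1)$.

**Removing $\mu_{\ell-1}$.** Let $|T|$ be the sum of the levels above $N$ among the factors of $T$. Then $\|T\|_\infty\lesssim2^{-\alpha|T|/p}$. We discard $T\Phi_\ell$, at a cost of $O(\epsilon)$, unless $\deg T<s_0$ and
$$(\alpha+\beta)\ell+\alpha|T|\le M.\tag{C.4}$$
For a retained term, let $m$ be the least integer in $[\ell_0,\ell-1]$ with $\beta m+2\alpha\ell+\alpha|T|\ge M$. If there is none, let $m=\ell-1$. Define
$$G=(g_m\Delta_\ell q-q_m\Delta_\ell g)\Delta_\ell g=g_m\Phi_\ell+g_m(\mu_{\ell-1}-\mu_m)(\Delta_\ell g)^2 .$$
The last term vanishes if $m=\ell-1$. Otherwise its product with $T$ is $O(\epsilon)$, by the choice of $m$. Since $g_m=\hat g+\sum_{z=\ell_0}^me_z$,
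$$T\Phi_\ell=\hat g^{-1}\Big(TG-\sum_{z=\ell_0}^m(Te_z)\Phi_\ell\Big)+O(\epsilon).$$
Apply the same procedure to each $Te_z$, choosing a new $m$ each time. The degree increases at every round, so the procedure stops within $s_0$ rounds.

We have now expressed (C.3), up to $\tilde O(\epsilon)$, as a known combination of averages $\langle TG\rangle$ with total absolute coefficient $\tilde O(1)$. It remains to check that their products are admissible.

**Bounding the cost.** If $\ell\le N$, the cost is zero, so let $\ell>N$. Suppose $T$ has $r$ factors of level above $N$, so that $rN\le|T|\le r\ell$. Then
$$\mathrm{cost}=(\ell-N)+(|T|-rN)+(m-N)_+ .$$
If $m>N$, the choice of $m$ also gives
$$\beta(m-1)+2\alpha\ell+\alpha|T|\le M.\tag{C.5}$$

*Case 1: $t<1/2$ and $k\ge3$.* Since $\ell>L^*$, inequality (C.4) implies $|T|\le(k-3)\ell$. Let $s=\min(r,k-3)$. The point $(\ell,|T|)$ lies in the triangle with vertices
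$$(0,0),\qquad\Big(\frac M{\alpha+\beta},0\Big),\qquad\frac M{(s+1)\alpha+\beta}\,(1,s).$$
If $m\le N$, checking the vertices with Lemma A.1 gives $\ell+|T|\le c_{s+2}M$. The cost is then at most $c_{s+2}M-(s+1)N\le\Gamma$.

If $m>N$, then (C.5) gives
$$\ell+|T|+m-1\le M/\beta+(1-2t)\ell+(1-t)|T| .$$
The right side is increasing in both coordinates. At the two nonzero vertices, it equals $c_3M$ and $c_{s+3}M$. The cost is thus at most $c_{s+3}M-(s+2)N+1\le\Gamma+1$, because $s+3\le k$.

*Case 2: $t\ge1/2$.* Put $x=\ell-N$, $y=|T|-rN$, $z=(m-1-N)_+$, and $\chi=x+y+z$. Then $0\le y\le rx$, and the cost is at most $\chi+1$. By (A.1) at $j=2$, we have $M\le(\alpha+\beta)(N+\Gamma)$. So (C.4) and (C.5) give
$$\begin{aligned}(\alpha+\beta)x+\alpha y+r\alpha N&\le(\alpha+\beta)\Gamma&&\text{if }z=0,\\2\alpha x+\alpha y+\beta z+(r+1)\alpha N&\le(\alpha+\beta)\Gamma&&\text{if }z>0.\end{aligned}$$
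Suppose first that $\chi\le N$. If $z=0$, then $y\le r\chi/2$, and so $\beta y\le r\alpha N$. If $z>0$, then
$$(\beta-\alpha)x+\beta y+\alpha z\le\alpha(x+2y+z)\le(r+1)\alpha N.$$
In either situation, the left side of the relevant constraint is at least $(\alpha+\beta)\chi$. Hence $\chi\le\Gamma$.

If instead $\chi>N$, multiply $(x,y,z)$ by $N/\chi$. The constraints still hold, and the same argument gives $N\le\Gamma$, which is impossible.

All products are therefore admissible. Lemma C.1 and the triangle inequality prove the Claim.

### C.4 Local Polynomial Reconstruction

Let $H$ be a cell of level $\ell_0-\ell_*$, let $h=2^{-(\ell_0-\ell_*)/p}\le\epsilon^{1/\gamma}$, and fix $x_0\in H$. Consider polynomials $P$ in $(x-x_0)/h$ of degree less than $\gamma$, with coefficient norm $\|P\|$.

After rescaling, $H$ is a subset of $[-2,2]^p$ with Lebesgue measure at least $8^{-p}$. Therefore $\sup_H|P|\ge c\|P\|$ for a uniform $c>0$. Otherwise, compactness would give a nonzero polynomial that vanishes on a set of positive measure.

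On each subcell $Q\in\mathcal Q_{\ell_0}$, the oscillation of $P$ is $O(2^{-\ell_*/p}\|P\|)$. For a large enough constant $\ell_*$, there is thus a subcell on which $P$ has constant sign and $|P|\ge c\|P\|/2$. Since $W$ is bounded below,
$$\|P\|\lesssim\max_{Q\subset H}|\langle WP\rangle_Q| .\tag{C.6}$$

The Taylor polynomial $P_0$ of $\tau$ at $x_0$ lies in a known bounded ball, and $|\tau-P_0|\lesssim\epsilon$ on $H$. Apply the Claim on each of the $2^{\ell_*}$ subcells, with $w$ ranging over the monomials. Choose $\hat P$ in that ball to minimize the largest discrepancy between the estimates of $\langle W\tau\rangle_Q$ and $\langle W\hat P\rangle_Q$.

Comparing $\hat P$ with $P_0$ and using (C.6) bounds $\|\hat P-P_0\|$ by a constant times the sum of $\epsilon$ and the estimation errors. On the exceptional event, $\hat P$ remains bounded. Hence $\mathbb E\sup_H|\hat P-\tau|=\tilde O(\epsilon)$. Averaging over $H$ completes the proof. ∎
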